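# Zero Order Weakly Convex Optimization with One Evaluation per Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two point methods for weakly convex optimization evaluate each sample twice. We determine what is lost when each sample can be evaluated only once. We work on the unit ball of $\mathbb R^n$, with values and Lipschitz constants bounded by one and with weak convexity modulus $\rho\le1/20$.

Against an oblivious adversary, we prove that the minimax expected proximal regret over $T$ rounds is $\Theta(\sqrt n\,T^{3/4})$ whenever $C\log^2T\le n\le\sqrt T$. This includes convex losses. Thus the classical one point smoothing method, which is suboptimal for ordinary regret, is optimal up to a constant for the regret that underlies weakly convex optimization.

For independent, identically distributed samples and fixed $\rho>0$, the exponent drops to $2/3$, and $\tilde O(n^4\epsilon^{-6})$ evaluations give an $\epsilon$-stationary point. We show that $\Omega(n^2\epsilon^{-6})$ evaluations are necessary, even for smooth functions, once $n$ exceeds a multiple of $\log^2(1/\epsilon)$.

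## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^n}\ \phi(x):=f(x)+r(x),$$
where $r$ is the indicator function of the Euclidean unit ball $\mathbb B$, under the following assumptions.

1. On $\mathbb B$, the function $f$ is $1$-Lipschitz and $\rho$-weakly convex, meaning that $f+\frac\rho2\|\cdot\|^2$ is convex. We take $0\le\rho\le1/20$.
2. We have $f(x)=\mathbb E[F(x;\xi)]$, with $|F|\le1$.
3. In round $t$ the method chooses $x_t\in\mathbb B$ and sees only the number $f_t(x_t):=F(x_t;\xi_t)$, where $\xi_t$ is a fresh independent sample.

We call this the *stochastic model*. In the *adversarial model*, the losses $f_1,\dots,f_T$ are arbitrary functions, fixed in advance, that satisfy Assumption 1 and $|f_t|\le1$. Again only $f_t(x_t)$ is observed. Methods may be randomized.

Kungurtsev and Rinaldi [1] introduced zero order weakly convex optimization. They motivate it by noisy simulation and by the bandit game, in which the player has no control over $\xi$. Their method, however, uses the estimate of [2], which evaluates the same $\xi$ at two points. So do the later methods in [3,4]. We ask what can be achieved without this second evaluation.

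The analyses in [1,5] compare each iterate with its proximal point. Cai et al. [6] turned this comparison into a notion of regret for changing losses. Let $\mathcal G$ be the set of proper, closed, $\frac12$-weakly convex functions with domain in $\mathbb B$. For $g\in\mathcal G$, put
$$p_g(x)=\operatorname*{argmin}_y\Big\{g(y)+\tfrac12\|y-x\|^2\Big\}.$$
The *proximal regret* against $g$ is
$$R_T(g)=\mathbb E\sum_{t=1}^T\Big[f_t(x_t)-f_t(p_g(x_t))-\rho\|x_t-p_g(x_t)\|^2\Big].\tag{1}$$
We seek bounds that hold for every fixed $g\in\mathcal G$. For $\rho=0$, (1) is the expected value of the regret in [6], and indicators of points give ordinary regret. For $\rho>0$, the choice $g=\phi/(2\rho)$ controls the gradient of the Moreau envelope
$$\phi_{1/2\rho}(x)=\min_y\{\phi(y)+\rho\|y-x\|^2\}.$$
We call a random point $\epsilon$-stationary if $\mathbb E\|\nabla\phi_{1/2\rho}(x)\|^2\le\epsilon^2$.

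With gradient feedback, online gradient descent has proximal regret $O(\sqrt T)$ [6]. With one value per round, the smoothing method of Flaxman, Kalai and McMahan [7] has ordinary regret $O(\sqrt n\,T^{3/4})$ on Lipschitz convex losses. This was later improved to $\tilde O(\mathrm{poly}(n)\sqrt T)$, for both stochastic and adversarial losses [8,9]. One might expect a similar improvement for proximal regret.

Our main result rules this out. The table lists our bounds for fixed $\rho>0$, and its first row also holds for $\rho=0$.

| Model | Upper bound | Lower bound | Range of the lower bound |
|---|---|---|---|
| Adversarial | $O(\sqrt n\,T^{3/4})$, Theorem 1 | $\Omega(\sqrt n\,T^{3/4})$, Theorem 3 | $C\log^2T\le n\le\sqrt T$ |
| Stochastic | $\tilde O(n^{4/3}T^{2/3})$, Theorem 2 | $\Omega(n^{2/3}T^{2/3})$, Theorem 4 | $C\log^2T\le n\le\rho\sqrt T$ |

Since the lower bounds hold in polylogarithmic dimension, neither exponent of $T$ can be reduced by paying a polynomial factor in $n$. In particular, the two models have different exponents. Theorems 2 and 4 also identify $\epsilon^{-6}$ as the cost of stationarity, up to logarithms and powers of $n$.

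The upper bounds are short combinations of known ideas [5–7,9,10]. The contribution lies in the lower bounds. We know of no earlier lower bound for proximal regret that exceeds $\tilde O(\mathrm{poly}(n)\sqrt T)$. For stationarity, the rate $\epsilon^{-6}$ is familiar from smooth stochastic trust region methods [11]. The lower bounds in [12–15] concern gradient oracles or repeated evaluation of a sample, and they use high dimension. For exact oracles and smooth functions, lower bounds in logarithmic or fixed dimension were recently obtained in [16–18]. Theorem 4 is a counterpart for noisy values.

Our construction borrows hidden random directions from [12,13] and the hypercube estimation problem from [19]. Nested hard instances appear in [18], and adversaries that traverse a tree appear in lower bounds for swap regret [20,21]. Swap regret allows arbitrary deviations. Here the entire traversal must be encoded in the proximal map of one function of bounded curvature, without losing a constant factor at each level.

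Section 2 presents two algorithms and Section 3 analyzes them. Section 4 constructs the hard functions, Section 5 proves the lower bounds, and Section 6 concludes. Throughout, $T\ge2$, and $C$ and $\kappa$ denote large and small positive universal constants whose values may change.

## 2 One Point Estimate and Algorithmic Schemes

We first record standard properties of the proximal map and relate (1) to stationarity.

**Lemma 1.** *For $g\in\mathcal G$, the map $p_g$ is $2$-Lipschitz and*
$$g(x)-g(p_g(x))\ge\tfrac34\|x-p_g(x)\|^2.\tag{2}$$
*In the stochastic model with $\rho>0$, an independent uniform index $t^*\in\{1,\dots,T\}$ satisfies*
$$\mathbb E\|\nabla\phi_{1/2\rho}(x_{t^*})\|^2\le\frac{8\rho}{T}\,R_T\big(\phi/(2\rho)\big).\tag{3}$$

*Proof.* The first two claims follow from the $\frac12$-strong convexity of $g+\frac12\|\cdot-x\|^2$. For $g=\phi/(2\rho)$ and $p=p_g(x)$, we have $\nabla\phi_{1/2\rho}(x)=2\rho(x-p)\in\partial\phi(p)$. By (2),
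$$f(x)-f(p)-\rho\|x-p\|^2\ge\tfrac\rho2\|x-p\|^2=\frac{\|\nabla\phi_{1/2\rho}(x)\|^2}{8\rho}.$$
Since $\xi_t$ is independent of $x_t$, summing gives (3). ∎

For $0<u\le1$, let $\hat f_t(y)=\mathbb Ef_t((1-u)y+uV)$, where $V$ is uniform in $\mathbb B$. In the adversarial model, $\hat f_t$ is $\rho$-weakly convex on $\mathbb B$ and $|\hat f_t-f_t|\le2u$. For $Z$ uniform on the unit sphere, the divergence theorem gives, as in [7],
$$\nabla\hat f_t(y)=\mathbb E\Big[\frac{(1-u)n}{u}\,f_t\big((1-u)y+uZ\big)Z\Big].\tag{4}$$
Using this estimate in the proximal scheme of [1] gives the method of [7].

> **Algorithm 1: One Point Proximal Method**
>
> **Input:** $u$, $\alpha$, $T$. Set $y_1=0$.
>
> **For** $t=1,\dots,T$:
>
> **Step 1)** Draw $Z_t$ uniformly from the unit sphere and play $x_t=(1-u)y_t+uZ_t$.
>
> **Step 2)** Set $G_t=\frac{(1-u)n}{u}f_t(x_t)Z_t$.
>
> **Step 3)** Set $y_{t+1}=\operatorname{prox}_{\alpha r}(y_t-\alpha G_t)$, the projection onto $\mathbb B$.

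For the stochastic model we use a convex bandit method as a subroutine. The next statement is the stochastic bound of [9], after rescaling the values and taking the failure probability to be $1/T$.

**Lemma 2** ([9]). *There is a number $\Gamma$ with $1\le\Gamma\le n^2\,\mathrm{polylog}(n,T)$ such that the following holds for every $N\le T$. Suppose a convex function $\psi:\mathbb B\to[-2,2]$ is observed with conditionally centered noise bounded by $2$. Then a method that does not know $\psi$ chooses points of $\mathbb B$ with*
$$\mathbb E\sum_{t=1}^N\big(\psi(x_t)-\min\psi\big)\le\Gamma\sqrt N.$$

We place it inside an inexact proximal point iteration, in the spirit of [10].

> **Algorithm 2: Proximally Guided Bandit Method**
>
> **Input:** $N$, $T$. Set $y_1=0$, and split the rounds into epochs of length $N$, the last possibly shorter.
>
> **For** each epoch $j$:
>
> **Step 1)** Run the method of Lemma 2 on $\psi_j=f+\frac\rho2\|\cdot-y_j\|^2$.
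>
> **Step 2)** Choose $y_{j+1}$ uniformly from the points played in this epoch.

## 3 Convergence of the Derivative Free Algorithms

**Theorem 1.** *Let $n\le\sqrt T$, $u=\sqrt n\,T^{-1/4}$ and $\alpha=u/(n\sqrt T)$. In the adversarial model, Algorithm 1 satisfies $R_T(g)\le13\sqrt n\,T^{3/4}$ for every $g\in\mathcal G$.*

*Proof.* Let $M(y)=\min_z\{g(z)+\frac12\|z-y\|^2\}$ and $q_t=p_g(y_t)\in\mathbb B$. Since projection is nonexpansive,
$$M(y_{t+1})\le g(q_t)+\tfrac12\|y_t-\alpha G_t-q_t\|^2\le M(y_t)-\alpha\langle G_t,y_t-q_t\rangle+\frac{\alpha^2n^2}{2u^2}.$$
We have $M(0)-\inf M\le\frac12$. Summing, and using (4) and weak convexity, we get
$$\mathbb E\sum_t\Big[\hat f_t(y_t)-\hat f_t(q_t)-\tfrac\rho2\|y_t-q_t\|^2\Big]\le\frac1{2\alpha}+\frac{\alpha n^2T}{2u^2}=\frac{n\sqrt T}{u}.$$
Now $\|x_t-y_t\|\le2u$ and $\|p_g(x_t)-q_t\|\le4u$. Hence
$$f_t(x_t)-f_t(p_g(x_t))\le\hat f_t(y_t)-\hat f_t(q_t)+10u,$$
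$$\tfrac\rho2\|y_t-q_t\|^2\le\rho\|x_t-p_g(x_t)\|^2+36\rho u^2.$$
It follows that $R_T(g)\le n\sqrt T/u+12uT$. ∎

If a second evaluation is allowed, the estimate of [22] has the same mean and second moment $O(n)$. The same proof, with $u$ and $\alpha$ retuned, then gives regret $O(\sqrt{nT})$.

**Theorem 2.** *In the stochastic model, run Algorithm 2 with $N=\min\{T,\lceil(\Gamma T/\rho)^{2/3}\rceil\}$, where $N=T$ if $\rho=0$. Then for every $g\in\mathcal G$,*
$$R_T(g)\le C\big(\Gamma\sqrt T+\rho^{1/3}(\Gamma T)^{2/3}\big).$$
*In particular, for $0<\epsilon\le\rho$, it finds an $\epsilon$-stationary point with $\tilde O(n^4\rho^4\epsilon^{-6})$ evaluations.*

*Proof.* For $x,p\in\mathbb B$, the inequality $\|p-y_j\|^2\le2\|p-x\|^2+2\|x-y_j\|^2$ gives
$$f(x)-f(p)-\rho\|x-p\|^2\le\psi_j(x)-\min\psi_j+\tfrac\rho2\|x-y_j\|^2.\tag{5}$$
There are $J\le2T/N$ epochs. For each complete epoch, Lemma 2 gives
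$$\mathbb Ef(y_{j+1})+\tfrac\rho2\mathbb E\|y_{j+1}-y_j\|^2\le\mathbb E\min\psi_j+\Gamma/\sqrt N.$$
Use $\min\psi_1\le\min f+\rho/2$, and $\min\psi_j\le f(y_j)$ for $j>1$. Summing over complete epochs yields
$$\sum_j\tfrac\rho2\mathbb E\|y_{j+1}-y_j\|^2\le\rho/2+J\Gamma/\sqrt N.$$
Over those epochs, the expected sum of the last term in (5) is $N$ times this left-hand side. An incomplete epoch adds at most $2\rho N$. Therefore $R_T(g)\le4\Gamma T/\sqrt N+3\rho N$. The choice of $N$ proves the first claim, and (3) proves the second. ∎

## 4 Construction of the Hard Functions

Locating a hidden vector of length $\ell$ from noisy distances takes about $n^2/\ell^2$ rounds. We will force a method to solve about $\ell^{-2}$ such problems in sequence, losing about $\ell$ in each round. This gives $T\approx n^2/\ell^4$ and regret $\ell T\approx\sqrt n\,T^{3/4}$.

There are too few coordinates to give each problem its own. We therefore reuse them, and build a smooth counter that records which problem is active.

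### Blocks and keys

Fix an integer $H\ge1$, and put
$$\ell=10^{-H-2},\qquad d=\lfloor n/200\rfloor,\qquad m=\lfloor n/(200H)\rfloor.$$
We will always have $m\ge100$. Partition the coordinates into blocks $a=(i,j)$, with $0\le i\le H$ and $1\le j\le100$. Block $(i,j)$ has *height* $i$ and *scale* $\ell_a=10^i\ell$. Blocks of height zero have dimension $d$, and the others have dimension at least $m$. Write $x[a]$ for the part of $x$ in block $a$, and set
$$X=\{x:\|x[a]\|\le\ell_a\text{ for all }a\}\subset\tfrac18\mathbb B.$$

A *key* in a block $a$ of dimension $q$ is a uniform random vector $c\in\{\pm\ell_a/\sqrt q\}^q$. Different keys are independent, and many keys may share a block. Write $\ell_c=\ell_a$, $x[c]=x[a]$ and
$$\tau_c(x)=\|x[c]-c\|/\ell_c.$$
We say that $x$ *hits* $c$ if $\tau_c(x)\le7/8$, and that it *misses* $c$ otherwise. A hit forces $x[c]\ne0$ and $\langle c,x[c]\rangle\ge\frac{\sqrt{15}}8\ell_c\|x[c]\|$. For $x$ independent of $c$, Hoeffding's inequality thus gives
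$$\mathbb P(x\text{ hits }c)\le e^{-q/9}\le e^{-m/9}.\tag{6}$$

Fix smooth nonincreasing functions $\chi,\sigma,\pi:[0,\infty)\to[0,1]$, constant near zero, such that:

- $\chi=1$ on $[0,\frac12]$ and $\chi=0$ on $[\frac58,\infty)$;
- $\sigma'\le-\frac14$ on $[\frac12,\frac58]$ and $\sigma=0$ on $[\frac34,\infty)$;
- $\pi'\le-\frac14$ on $[\frac14,3]$ and $\pi=0$ on $[4,\infty)$.

Each key has a *gate* $\chi_c=\chi(\tau_c)$, a short range reward $\sigma_c=\ell\ell_c\,\sigma(\tau_c)$, and a long range reward $\pi_c=\ell\ell_c\,\pi(\tau_c)$.

### Two trees

Each function $U$ below carries a number $b(U)$ with $0\le U\le b(U)$. The terminal functions are $0$ and $\pi_c$, with $b(0)=0$ and $b(\pi_c)=\ell\ell_c$. We join two functions at a key by
$$[U,c,V]=(1-\chi_c)U+\chi_c\big(b(U)+V\big)+\beta_c,\qquad b([U,c,V])=b(U)+b(V)+\ell\ell_c,$$
where $\beta_c$ is either $\pi_c$ or $\sigma_c$. We view this as a binary tree with root $c$, left subtree $U$ and right subtree $V$.

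The *chain of height $i$* on $U_0,\dots,U_{100}$ uses fresh keys $c_j$ in the blocks $(i,j)$. It is the function $V_{100}$ defined by
$$V_0=U_0,\qquad V_j=[V_{j-1},c_j,U_j].$$

**Tree I** uses $\beta_c=\pi_c$. Let $\mathcal A_0=[0,c,0]=\pi_c$, with $c$ in block $(0,1)$. Let $\mathcal A_i$ be the chain of height $i$ in which $U_0=0$ and $U_1,\dots,U_{100}$ are independent copies of $\mathcal A_{i-1}$. Set $W=\mathcal A_H$.

**Tree II** uses $\beta_c=\sigma_c$. For a key $e$ of height $i+1$ we define $\mathcal B_i[e]$, starting from $\mathcal B_{-1}[e]=\pi_e$. For $i\ge0$, it is the chain of height $i$ with
$$U_{j-1}=\mathcal B_{i-1}[c_j]\quad(1\le j\le100),\qquad U_{100}=\pi_e.$$
Let $W$ be this chain at height $H$, with $U_{100}=0$.

In both trees we order the keys from left to right. In $[U,c,V]$, the keys at nodes of $U$ precede $c$, and those at nodes of $V$ follow it. In Tree II, the terminal immediately to the left of each key $c$ is $\pi_c$.

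The *weight* of a node is the product, over its strict ancestors $c'$, of $1-\chi_{c'}$ for a left turn and $\chi_{c'}$ for a right turn. We write $w_c$ for the weight of the key $c$. Blocks decrease strictly in lexicographic order along each path. Hence the weights of the keys in any one block sum to at most one.

**Lemma 3.** *The following hold for either tree.*

*(i) For each block $a$,*
$$\nabla_aW=\sum_{c\text{ in }a}w_cD_c,\qquad D_c=(b(U)+V-U)\nabla_a\chi_c+\nabla_a\beta_c+(1-\chi_c)\,\omega_c\nabla_a\pi_c.\tag{7}$$
*Here $U,V$ are the subtrees of $c$. In Tree I, $\omega_c=0$. In Tree II, $\omega_c$ is the weight of the terminal $\pi_c$ within $U$. Each of the three terms of $D_c(x)$ is a nonnegative multiple of $c-x[a]$.*

*(ii) We have $\|\nabla_aW\|\le C\ell_a$, and $|W|$, $\|\nabla W\|$ and $\|\nabla^2W\|$ are at most $C$, independently of $H$ and $n$. These bounds remain true if some gates and rewards are replaced by zero, with the numbers $b(\cdot)$ unchanged.*

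*Proof.* Block $a$ enters $W$ only through the subtrees rooted at its keys. Within $[U,c,V]$ it enters only through $\chi_c$, $\beta_c$ and, in Tree II, the terminal $\pi_c$. This gives (7). The signs follow because $\chi,\sigma,\pi$ are nonincreasing and $b(U)+V-U\ge0$.

For (ii), the numbers $b(\cdot)$ at height $i$ are bounded by $b_i$, where $b_{-1}=\ell^2$ and
$$b_i=100\,b_{i-1}+110\cdot10^i\ell^2.$$
Dividing by $100^i\ell^2$ and summing a geometric series gives $b_i\le223\,(10^i\ell)^2$. So $|b(U)+V-U|\le C\ell_a^2$ in (7).

The first two derivatives of $\chi_c$ are bounded by $C/\ell_c$ and $C/\ell_c^2$. Those of the rewards are bounded by $C\ell$ and $C\ell/\ell_c$. Hence $\|D_c\|\le C\ell_a$ and $\|\nabla_aD_c\|\le C$. In particular $\|\nabla_aW\|\le C\ell_a$. The bounds on $|W|$ and $\|\nabla W\|$ follow.

Now let $a'$ be lexicographically smaller than $a$. The same gradient estimate, applied to the subtrees, gives $\|\nabla_{a'}U\|,\|\nabla_{a'}V\|\le C\ell_{a'}$. In Tree II, $\omega_c$ is a product of at most two gates, each of scale at least $\ell_a/10$. Therefore
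$$\|\nabla_{a'}D_c\|\le C\ell_{a'}/\ell_a+C\ell/\ell_a\le C\ell_{a'}/\ell_a.$$
The weight $w_c$ depends on neither $a$ nor $a'$. So the Hessian block between heights $i$ and $i'$ has norm at most $C\,10^{-|i-i'|}$. These numbers have bounded row sums, which bounds $\|\nabla^2W\|$. Replacing gates or rewards by zero preserves each estimate. ∎

### The cost of finding one key

From now on the noise variables $\xi_t$ are independent, with a fixed density on $[-\frac14,\frac14]$ that is even and whose square root is Lipschitz on $\mathbb R$. Shifting this density by $s$ changes it by at most $Cs^2$ in squared Hellinger distance $\int(\sqrt p-\sqrt q)^2$.

The next lemma is a list version of the hypercube argument in [19]. Its first step is a weak form of Hellinger subadditivity [23].

**Lemma 4.** *Let $c$ be a key of height zero, and let $c^j$ be $c$ with its $j$th sign reversed. Suppose the functions $\mu_c$ satisfy*
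$$\sum_{j=1}^d\big(\mu_c(x)-\mu_{c^j}(x)\big)^2\le S^2/d\qquad\text{for all }c,x.$$
*A procedure adaptively observes at most $N$ values $\mu_c(x_t)+\xi_t$ and then names at most $N$ points. There is a universal $\kappa_0>0$ such that, if $N\le\min\{\kappa_0d^2/S^2,\,e^{d/18}\}$, then all these points miss $c$ with probability at least $\frac12$.*

*Proof.* We may assume that the procedure is deterministic. Let $P_c$ be the law of the observations $Y$. Fix $c$ and $j$, and let $h_t$ be the squared Hellinger distance between the conditional laws of observation $t$ under $c$ and $c^j$. It is a function of the earlier observations.

For $0<\theta<1$, let $Q$ use the conditional law under $c^j$ while $h_1+\dots+h_t\le\theta$, and the one under $c$ afterwards. Backward induction on $t$ gives $\int\sqrt{dP_c\,dQ}\ge1-\theta/2$. Thus $\mathrm{TV}(P_c,Q)\le\sqrt\theta$. The measures $Q$ and $P_{c^j}$ agree on the event $\{\sum_th_t\le\theta\}$. By Markov's inequality,
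$$\mathrm{TV}(P_c,P_{c^j})\le2\sqrt\theta+\theta^{-1}\,\mathbb E_c\sum_th_t.$$
The average of the right side over $j$ is at most $2\sqrt\theta+CNS^2/(\theta d^2)$. Choose $\theta$ and then $\kappa_0$ so that this is at most $1/100$.

Measured in bits, the binary entropy of $s$ is at least $2\min\{s,1-s\}$. Hence
$$\mathrm{Ent}(c\mid Y)\ge\sum_j\mathrm{Ent}(c_j\mid Y,c_{-j})\ge\sum_j\big(1-\mathbb E\,\mathrm{TV}(P_c,P_{c^j})\big)\ge0.99\,d.$$
So $c$ and $Y$ have mutual information at most $d/100$ bits. If they were independent, (6) would bound the probability of a hit by $Ne^{-d/9}\le e^{-d/18}$. By Fano's inequality, the actual probability is at most $18(d/100+1)\ln2/d\le\frac12$. ∎

## 5 Lower Bounds

### The adversarial model

Take Tree I. Let $e_1,\dots,e_K$ be its keys of height zero, in order, so that $K=100^H=10^{-4}\ell^{-2}$. Let $\mathcal L_k$ and $\mathcal R_k$ be the sets of ancestors at which the path to $e_k$ turns left and right, respectively. The keys in $\mathcal L_k$ follow $e_k$, and there are at most $99H$ of them. The keys in $\mathcal R_k$ precede $e_k$, and there is exactly one at each positive height.

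Obtain $W^k$ from $W$ by replacing with zero the gates and rewards of $e_k$ and of all later keys. For a small universal constant $\eta>0$, define
$$h_k(x)=\max\Big\{\sqrt{\|x[e_k]-e_k\|^2+\ell^2},\ \max_{c\in\mathcal R_k}\big(\|x[c]-c\|-\ell_c/4\big)\Big\},$$
$$v_k=\tfrac1{50}h_k-2\rho\eta W^k,\qquad \mu_k=\tfrac12\operatorname{dist}(\cdot,X)+v_k.$$
The function $\mu_k$ will be the loss in phase $k$, up to an additive constant. It involves no key later than $e_k$. The deviation is
$$g=-\eta W\ \text{ on }X,\qquad g=+\infty\ \text{ elsewhere}.$$

By Lemma 3, for small $\eta$ we have $g\in\mathcal G$, and $v_k$ is $\rho$-weakly convex, $\frac1{25}$-Lipschitz and bounded by $\frac1{10}$ on $\mathbb B$. Thus $\mu_k+\xi$ is an admissible loss whenever $|\xi|\le\frac14$. The regret of playing $x$ against it is
$$\Delta_k(x)=\mu_k(x)-\mu_k(p_g(x))-\rho\|x-p_g(x)\|^2.$$

**Lemma 5.** *For sufficiently small $\eta$, the following hold.*

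*(i) If $x\in\mathbb B$ and $x'$ is its projection onto $X$, then $\Delta_k(x)\ge\Delta_k(x')\ge-1$.*

*(ii) If $x\in X$ misses every key in $\mathcal L_k$, then*
$$\Delta_k(x)\ge\frac{\eta\ell}{350}\,\mathbf 1\{x\text{ misses }e_k\}-C\eta^2\ell.$$

*Proof.* (i) Let $\delta=\|x-x'\|\le1$. The map $p_g$ is $2$-Lipschitz and takes values in $X$, whose diameter is at most $\frac14$. Therefore $\|x-p_g(x)\|^2-\|x'-p_g(x')\|^2\le6\delta$, and
$$\Delta_k(x)-\Delta_k(x')\ge\delta/2-3\delta/25-6\rho\delta\ge0.$$
The bound $\Delta_k(x')\ge-1$ also follows from the diameter of $X$.

(ii) Let $p$ be the unconstrained proximal point of $-\eta W$ at $x$, so that
$$p=x+\eta\nabla W(p).\tag{8}$$
By Lemma 3(i), each $p[a]$ is a convex combination of $x[a]$ and keys in block $a$. Thus $p\in X$ and $p=p_g(x)$. By Lemma 3(ii), $\|p[a]-x[a]\|\le\ell_a/8$. The gates of $\mathcal L_k$ therefore vanish on a neighborhood of the segment $[x,p]$.

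*Step 1: the decrease of $h_k$.* Let $c\in\mathcal R_k\cup\{e_k\}$ be a key whose term attains the maximum in $h_k(p)$. Since $p\in X$, this term is at most $\sqrt5\,\ell_c$. Any $c'\in\mathcal R_k$ above $c$ has $\ell_{c'}\ge10\ell_c$, so
$$\tau_{c'}(p)\le\tfrac14+\tfrac{\sqrt5}{10}<\tfrac12.$$
Its gate equals one at $p$. Consequently $w_c(p)=1$, and all other keys in the block of $c$ have weight zero. By (7) and (8),
$$\|x[c]-c\|=\|p[c]-c\|+\eta\|D_c(p)\|\ge\|p[c]-c\|+\eta\ell\,|\pi'(\tau_c(p))|.\tag{9}$$
In particular $h_k(x)\ge h_k(p)$.

If $c\in\mathcal R_k$, its term at $p$ is at least $\ell>0$. Then $\tau_c(p)\in[\frac14,2]$, and (9) gives $h_k(x)-h_k(p)\ge\eta\ell/4$.

If $c=e_k$ and $x$ misses $e_k$, then $\tau_c(p)\in[\frac34,2]$. The function $s\mapsto\sqrt{s^2+\ell^2}$ has slope at least $\frac35$ for $s\ge\frac34\ell$, so (9) gives $h_k(x)-h_k(p)\ge3\eta\ell/20$. In every case,
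$$h_k(x)-h_k(p)\ge\frac{\eta\ell}7\,\mathbf 1\{x\text{ misses }e_k\}.\tag{10}$$

*Step 2: the quadratic term.* Where the gates of $\mathcal L_k$ vanish,
$$W-W^k=\sum_{c\in\mathcal L_k\cup\{e_k\}}w_c\pi_c.$$
There, each $w_c$ is a product of gates with distinct heights above that of $c$. Thus $\|\nabla w_c\|\le C/\ell_c$ and $\|\nabla(w_c\pi_c)\|\le C\ell$. So $W-W^k$ is $CH\ell$-Lipschitz on $[x,p]$. By (2),
$$2\rho\eta\big(W^k(p)-W^k(x)\big)-\rho\|x-p\|^2\ge\tfrac\rho2\|x-p\|^2-C\rho\eta H\ell\|x-p\|\ge-C\eta^2H^2\ell^2.$$
Since $H^2\ell\le1$, adding $\frac1{50}$ times (10) completes the proof. ∎

We can now prove the main result.

**Theorem 3.** *There are universal constants $C,\kappa>0$ with the following property. Let $0\le\rho\le1/20$ and $C\log^2T\le n\le\sqrt T$. For every randomized method there are a fixed sequence of losses in the adversarial model and a fixed $g\in\mathcal G$ such that*
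$$R_T(g)\ge\kappa\sqrt n\,T^{3/4}.$$
*For $\rho=0$ the losses are convex.*

*Proof.* Let $\kappa_1\le1/100$ be a small constant, and take the least $H\ge1$ with $\ell\le\kappa_1\sqrt n\,T^{-1/4}$. Then $\ell\ge\kappa_1\sqrt n\,T^{-1/4}/10$ and $H=O(\log T)$. By increasing the constant $C$ in the statement, we can make $m/\log T$ as large as we wish.

Split the rounds into at most $K$ phases of length at most $N=\lceil T/K\rceil$. In phase $k$, use the losses $f_t=\mu_k+\xi_t$. All keys and offsets are drawn before play begins. Let $x'_t$ be the projection of $x_t$ onto $X$.

Condition on the keys preceding $e_k$ and on the history before phase $k$. The key $e_k$ is still uniform, and it enters $\mu_k$ only through the square root in $h_k$. Put $z=x[e_k]$. Reversing the $j$th sign of $e_k$ changes the expression under that root by $4\ell|z_j|/\sqrt d$ in absolute value. Both roots are at least $\|z\|/\sqrt2$. The squared changes of $\mu_k(x)$ therefore sum to at most $8\ell^2/d$.

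We apply Lemma 4 with $S=3\ell$. Its conditions hold for small $\kappa_1$, because
$$N\ell^2\le\ell^2+10^4T\ell^4\le\kappa_1^2+10^4\kappa_1^4n^2,\qquad N\le T\le e^{d/18}.$$
Hence each $x'_t$ in phase $k$ misses $e_k$ with probability at least $\frac12$.

Moreover, $x'_t$ is independent of the keys in $\mathcal L_k$, since no loss so far involves them. By (6), it hits one of them with probability at most $99He^{-m/9}$. Lemma 5 now gives
$$\mathbb E\Delta_k(x_t)\ge\frac{\eta\ell}{700}-C\eta^2\ell-198He^{-m/9}\ge\frac{\eta\ell}{1400},$$
where we choose first $\eta$ small and then $m/\log T$ large.

The offsets cancel in (1). So the average of $R_T(g)$ over the keys and offsets is at least $\eta\ell T/1400$. Some fixed choice of keys and offsets achieves at least this value. ∎

### The stochastic model

Now take Tree II, and set
$$f=\rho\eta\Big(\tfrac12\operatorname{dist}(\cdot,X)^2-W\Big),\qquad F(x;\xi)=f(x)+\xi.$$
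For small universal $\eta$, Lemma 3 shows that Assumptions 1 and 2 hold and that $\nabla f$ is $\rho$-Lipschitz. Let $c^*$ be the key at the root. It is the last key of the tree.

**Lemma 6.** *If $\rho>0$ and $x\in\mathbb B$ misses $c^*$, then $\|\nabla\phi_{1/2\rho}(x)\|\ge\rho\eta\ell/4$.*

*Proof.* We first show that $\operatorname{dist}(0,\partial\phi(y))\ge\rho\eta\ell/4$ for every $y\in\mathbb B$ with $\chi_{c^*}(y)=0$.

Suppose that $\|y[a]\|\ge2\ell_a$ for some block $a$, and take components in the direction $y[a]/\|y[a]\|$. The squared distance contributes at least $\rho\eta\ell_a$. By Lemma 3(i), $-\nabla W$ contributes a nonnegative amount. So does any vector in the normal cone of $\mathbb B$. This proves the claim in this case.

Otherwise $y\in2X$, which lies in the interior of $\mathbb B$. Descend from the root, turning left at gates equal to zero and right at gates equal to one. There are two possibilities.

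- We meet a key $c$ with $0<\chi_c(y)<1$. Then $w_c(y)=1$ and $\tau_c(y)\in(\frac12,\frac58)$. By (7), $\|\nabla W(y)\|\ge\|\nabla\sigma_c(y)\|\ge\ell/4$.
- We reach a terminal. Since the first turn was left, this terminal is $\pi_c$, where $c$ is the key of the last left turn. Then $w_c=\omega_c=1$, $\chi_c=0$ and $\tau_c\in[\frac12,3]$ at $y$. By (7), $\|\nabla W(y)\|\ge\|\nabla\pi_c(y)\|\ge\ell/4$.

Finally, let $y=p_{\phi/(2\rho)}(x)$, so that $\nabla\phi_{1/2\rho}(x)=2\rho(x-y)\in\partial\phi(y)$. If $\|x-y\|\ge\ell/8$, the conclusion is immediate. Otherwise $\chi_{c^*}(y)=0$ and the claim applies. ∎

**Theorem 4.** *There are universal constants $C,\kappa>0$ with the following property. Let $0<\rho\le1/20$ and $C\log^2T\le n\le\rho\sqrt T$. For every randomized method that makes $T$ evaluations and returns $\hat x\in\mathbb B$, there is an instance of the stochastic model, with $\rho$-Lipschitz gradient $\nabla f$, such that*
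$$\mathbb E\|\nabla\phi_{1/2\rho}(\hat x)\|^2\ge\kappa\big(\rho^4n^2/T\big)^{1/3}.$$
*In the same range, every method has $R_T(\phi/(2\rho))\ge\kappa\rho^{1/3}(nT)^{2/3}$ on some such instance.*

*Proof.* Take the least $H\ge1$ with $\ell\le\kappa_1(n^2/(\rho^2T))^{1/6}$, where $\kappa_1\le1/100$ is small. As before, $\ell$ is within a factor of ten of this bound, and we can make $m/\log T$ as large as we wish.

Let $e_1,\dots,e_K$ be the keys of height zero, in order. Now $K=1/(100\ell^2)$, and there are at most $2K$ keys in all. Put $N=\lceil4(T+1)/K\rceil$. Treat $\hat x$ as query $T+1$, and let all later queries be the origin.

Obtain $W_k$ from $W$ by replacing with zero the functions $\chi_{e_k}$ and $\sigma_{e_k}$, together with all gates and rewards of later keys. Then $W_k$ involves no key later than $e_k$. It involves $e_k$ only through $\pi_{e_k}$, multiplied by a weight in $[0,1]$ that does not depend on $e_k$. Also, $W_k(x)=W(x)$ whenever $x$ misses $e_k$ and all later keys, because all later terminals then have weight zero.

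Consider a simulated run in stages, starting at stage $1$. In stage $k$, queries are answered using $W_k$ in place of $W$. The first query that hits $e_k$ opens stage $k+1$ and is answered using $W_{k+1}$. The simulation stops when a query hits $e_K$ in stage $K$.

*The simulation agrees with the true run.* Given that a query is chosen in stage $k$, it is independent of the keys later than $e_k$. By (6), the probability that one of the first $T+1$ queries hits such a later key is at most
$$2K(T+1)e^{-m/9}\le\tfrac14.$$
Outside this event, the two runs agree through query $T+1$ or until the simulation stops.

*The simulation is slow.* At the opening of stage $k$, the key $e_k$ is uniform given the history and the earlier keys. The function $s\mapsto\pi(\sqrt s)$ is Lipschitz, and $\pi_{e_k}(x)=0$ when $z=x[e_k]$ has norm above $5\ell$. Reversing the $j$th sign of $e_k$ therefore changes the mean response by at most
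$$C\rho\ell\,|z_j|\,d^{-1/2}\,\mathbf 1\{\|z\|\le5\ell\}.$$
So we may take $S=C\rho\ell^2$ in Lemma 4. Its conditions hold, since $N\le e^{d/18}$ and
$$NS^2\le C\ell^4+CT\rho^2\ell^6\le\kappa_0d^2$$
for small $\kappa_1$. With conditional probability at least $\frac12$, the $N$ queries after the opening of stage $k$ all miss $e_k$.

By Azuma's inequality, at least $K/4$ stages have this property, except with probability $e^{-K/8}\le\frac14$. In that case the simulation lasts beyond query $T+1$.

With probability at least $\frac12$, then, $\hat x$ is chosen in some stage $k\le K$ and misses every key later than $e_k$. In particular it misses $c^*$. By Lemma 6, the expected squared gradient, averaged over the keys, is at least $\rho^2\eta^2\ell^2/32$. Fixing the keys proves the first claim. Applying it to $\hat x=x_{t^*}$ and using (3) proves the second. ∎

## 6 Conclusion

For the normalized problems studied here, two evaluations per sample give proximal regret $O(\sqrt{nT})$. With one evaluation, and with polynomial dependence on $n$ allowed, the best exponent of $T$ is $2/3$ for stochastic losses with fixed $\rho>0$ and $3/4$ for adversarial losses. In the adversarial case the one point smoothing method is optimal up to a constant throughout the range $C\log^2T\le n\le\sqrt T$.

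Two questions remain. Our lower bounds do not cover a fixed dimension as $T\to\infty$. In the stochastic model, they also leave a gap between the factors $n^2$ and $n^4$ in front of $\epsilon^{-6}$. Any sharper convex bandit bound used in Lemma 2 narrows this gap directly.

## References

1. V. Kungurtsev, F. Rinaldi. Zero order stochastic weakly convex composite optimization. arXiv:2002.08083.
2. J. Duchi, M. Jordan, M. Wainwright, A. Wibisono. Optimal rates for zero-order convex optimization: the power of two function evaluations. *IEEE Trans. Inf. Theory*, 2015.
3. P. Nazari, D. A. Tarzanagh, G. Michailidis. Adaptive first- and zeroth-order methods for weakly convex stochastic optimization problems. arXiv:2005.09261.
4. S. Pougkakiotis, D. Kalogerias. A zeroth-order proximal stochastic gradient method for weakly convex stochastic optimization. arXiv:2205.01633.
5. D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 2019.
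6. Y. Cai, C. Daskalakis, H. Luo, C.-Y. Wei, W. Zheng. Proximal regret and proximal correlated equilibria: a new tractable solution concept for online learning and games. arXiv:2511.01852.
7. A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*, 2005.
8. S. Bubeck, R. Eldan, Y. T. Lee. Kernel-based methods for bandit convex optimization. *J. ACM*, 2021.
9. H. Fokkema, D. van der Hoeven, T. Lattimore, J. Mayo. Online Newton method for bandit convex optimisation. *COLT*, 2024.
10. D. Davis, B. Grimmer. Proximally guided stochastic subgradient method for nonsmooth, nonconvex problems. *SIAM J. Optim.*, 2019.
11. B. Jin, K. Scheinberg, M. Xie. Sample complexity analysis for adaptive optimization algorithms with stochastic oracles. *Math. Program.*, 2025.
12. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
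13. Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
14. J. Li, S. Pan. Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246.
15. Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.
16. W. Wu et al. Gradient-Hessian query tradeoffs: matching lower bounds in logarithmic dimension. arXiv:2610.22208.
17. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.
18. Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959.
19. O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 2013.
20. Y. Dagan, C. Daskalakis, M. Fishelson, N. Golowich. From external to swap regret 2.0: an efficient reduction for large action spaces. *STOC*, 2024.
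21. B. Peng, A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. *STOC*, 2024.
22. O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *J. Mach. Learn. Res.*, 2017.
23. T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. *APPROX-RANDOM*, 2009.
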